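# Random Refutability of Walrasian Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much noisy data on prices and individual endowments is needed to refute equilibrium in an exchange economy with $m$ consumers and $L+1$ goods. The $n$ observations are iid on a fixed positive box, and each consumer's budget has a bounded density. Preferences need only be locally nonsatiated. The test of Brown and Matzkin, relaxed to allow arbitrary errors of size $\varepsilon$, rejects with high probability whenever every concave economy leaves a mean absolute per capita excess demand of at least $C(n^{-1/(L+2)}+\sqrt\varepsilon)$. The constant $C$ does not depend on $m$. For this test both terms have the exact worst-case order, once $m$ exceeds a bound depending only on $L$. Applications connect the test to the differentiable restrictions on equilibrium. They also show that finite noisy data from a smooth economy can reveal regular equilibria that are never selected, provided their allocations lie in the sampled region of endowments.

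## 1 Introduction

The empirical content of general equilibrium theory depends on what is observed. Prices alone are essentially unrestricted (Mas-Colell, 1977). When individual endowments are observed as well, Brown and Matzkin (1996) characterize the finite data sets consistent with equilibrium and show that some data sets are not. Chiappori, Ekeland, Kubler, and Polemarchakis (2004) derive local restrictions on the equilibrium manifold of a smooth economy.

These results do not say whether a sample of a given size is likely to expose a failure of the theory, or how much of the test survives measurement error. There is reason for doubt on both counts. Each additional consumer brings a new unknown utility function, while the number of market clearing conditions stays fixed.

Shannon (2024) sets out a framework for random, noisy observations, and asks whether models can be estimated and theories tested within it. For smooth exchange economies she estimates the equilibrium set at the rate $(\log n/n)^{1/N}$, where $N=L+m(L+1)$. This requires every equilibrium to be sampled and errors to be smaller than the reach of the set. She also estimates its homology. All graphs of continuous price functions on an interval of endowments have the same homology, however, whether or not any economy generates them.

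This paper takes up the testing question. The test rejects when no economy has equilibria within $\varepsilon$ of all the observations. It never rejects a true economy observed with errors of size at most $\varepsilon$, however errors arise and equilibria are selected. We measure a departure from the theory by $\Delta$, the smallest mean absolute per capita excess demand that a concave economy can leave at the data.

Suppose observations are iid on a fixed positive box and each consumer's budget has a bounded density. Theorem 2 shows that the test detects every departure larger than a constant multiple of
$$n^{-1/(L+2)}+\sqrt{\varepsilon}.$$
Neither the exponent nor the constant depends on $m$. Theorem 3 gives a converse for $m\ge m_0(L)$. Around a smooth economy, with incomes independent given prices, every pattern of per capita excess demand below a small multiple of this threshold passes with high probability. Thus in the worst case a departure of size $\Delta$ takes on the order of $\Delta^{-(L+2)}$ observations to refute, and these must be accurate to order $\Delta^2$.

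The results rest on a regularity property that follows from utility maximization alone. Over most budgets, demand varies by order $s$ on a tilted box of width $s$ in prices and height $s^2$ in income. The volume of these boxes gives the exponent $L+2$, and their height gives the square root.

The power of revealed preference tests for one consumer is studied by Bronars (1987), Beatty and Crawford (2011), and Crawford and Tian (2026), among others. Perturbing the data to allow for error goes back to Varian (1985). Beigman and Vohra (2006) show that unrestricted rational demand is not learnable uniformly over all distributions of budgets, and obtain learnability under a Lipschitz condition in income. Theorem 1 below restricts the distribution of budgets instead. For equilibrium, Andreu (1982) rationalizes market demand on finite sets of prices, and Cherchye, Demuynck, and De Rock (2011) study the computation of the Brown–Matzkin test. To our knowledge, no rate for the power of that test was previously known.

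Our last application concerns multiplicity. Brown and Shannon (2000) show that finite data cannot refute local uniqueness or local stability of the observed equilibria. Theorem 6 shows that such data can refute global uniqueness, even with errors and with only one price seen at each endowment. It uses no-trade endowments as in Balasko (2004), and is close in spirit to the results on inference from finite exact data in Kubler, Malhotra, and Polemarchakis (2021).

Section 2 defines the test. Section 3 studies individual demand, Section 4 gives the main results, and Section 5 gives applications. The longer proofs are in the appendix.

## 2 Preliminaries

There are $m$ consumers and $L+1\ge2$ goods. The last good has price one, and $p\in\mathbf R^L_{++}$ lists the other prices. We write $|\cdot|$ for the maximum norm, $B_r(z)$ for its closed balls, $\|\cdot\|_1$ for the sum norm, and $\lambda$ for Lebesgue measure.

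An *economy* $\mathcal E=(U_1,\dots,U_m)$ is a list of locally nonsatiated utility functions on $\mathbf R^{L+1}_+$. Let $M_{\mathcal E}$ be the set of pairs $(p,\omega)$ such that $p$ is an equilibrium price for the endowment profile $\omega$. Let $\mathcal U$ be the set of continuous, concave, strictly increasing utility functions. An economy is *concave* if each $U_i\in\mathcal U$.

Fix $0<\alpha<\beta$. An observation is a point $o=(p,\omega)$ of $X:=[\alpha,\beta]^{L+m(L+1)}$. The sample $O_n=\{o_1,\dots,o_n\}$ is drawn iid from a distribution $\mu$ on $X$.

**Definition 1.** A finite set $O\subseteq X$ is *$\varepsilon$-rationalizable* if, for some economy $\mathcal E$, each point of $O$ is within $\varepsilon$ of a point of $M_{\mathcal E}$. It is *rationalizable* if this holds with $\varepsilon=0$.

By Afriat (1967), a finite set of choices satisfies GARP if and only if it maximizes a locally nonsatiated utility function, and that function can then be taken in $\mathcal U$. So the economy in Definition 1 can always be taken to be concave.

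A *budget* is a pair $z=(p,y)\in\mathbf R^{L+1}_{++}$ of prices and income. For $U\in\mathcal U$, let $D_U(z)\subseteq\mathbf R^L_+$ be the set of demands for the first $L$ goods. Let $\xi_U(z)$ be its lexicographically smallest element. The indirect utility $V$ is quasiconvex, and strictly increasing in $y$. The bundle corresponding to $x\in D_U(p,y)$ costs $y+x\cdot(p'-p)$ at prices $p'$. Hence
$$x\in D_U(p,y),\quad y'\ge y+x\cdot(p'-p)\quad\Longrightarrow\quad V(p',y')\ge V(p,y),\tag{1}$$
and the conclusion is strict if the hypothesis is strict.

An observation determines incomes $y_i=(p,1)\cdot\omega_i$ and budgets $z_i=(p,y_i)$. These lie in $Q:=[\alpha,\beta]^L\times[\alpha,\beta+L\beta^2]$. It also determines the per capita endowment $w\in\mathbf R^L$ of the first $L$ goods. Per capita excess demand is
$$Z_{\mathcal E}(o):=\frac1m\sum_{i=1}^m D_{U_i}(z_i)-w.$$

**Definition 2.** The distribution $\mu$ is *$K$-diffuse* if each $z_i$ has a density bounded by $K$. The *discrepancy* of $\mu$ is
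$$\Delta(\mu):=\inf_{\mathcal E\text{ concave}}\int\min\{\|\zeta\|_1:\zeta\in Z_{\mathcal E}(o)\}\,d\mu(o).$$

Diffuseness leaves the dependence among incomes unrestricted. Theorem 4 shows that for diffuse $\mu$, the discrepancy is zero exactly when some economy, concave or not, generates the data.

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $L,\alpha,\beta,K$ and may change from line to line.

**Example 1: Consumer Demand** When $m=1$, $(p,\omega)$ is an equilibrium exactly when $\omega$ is demanded at $p$. Definition 1 is then Afriat's test with errors in both prices and quantities. $\diamondsuit$

**Example 2: Interacting Incomes** Let $m\ge2$. Take a Cobb–Douglas utility function and a budget at which both prices and demand are interior to their boxes. Draw $p$ uniformly from a small cube about these prices. Draw $y_1,\dots,y_m$ independently and uniformly from a small interval about this income. Let $\chi$ equal $1$ on the upper half of the interval and $-1$ on the lower half.

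Endow each consumer with her Cobb–Douglas demand plus $\delta\chi(y_1)\chi(y_2)$ units of good 1, adjusting the last good to keep her income fixed. There are $K_0,\delta_0>0$, depending only on $L,\alpha,\beta$, such that for $\delta\le\delta_0$ this defines a $K_0$-diffuse distribution $\mu_\delta$ on $X$.

Here $\Delta(\mu_\delta)=\delta$. The Cobb–Douglas economy attains this value. In any concave economy, demand is single-valued almost everywhere by Lemma 2 below. The product $\chi(y_1)\chi(y_2)$ is orthogonal to every bounded function of a single budget. So its product with the per capita excess demand for good 1 has mean $-\delta$. $\diamondsuit$

## 3 Regularity of Demand

Demand can jump, and it need not be monotone in income. The first result shows that it is nonetheless nearly constant on most boxes of the right shape. For a center $z_0=(p_0,y_0)$ and a slope $v\in\mathbf R^L$, let
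$$T(z_0,v;\rho,s):=\{(p,y):|p-p_0|\le\rho,\ \ |y-y_0-v\cdot(p-p_0)|\le\rho s\}.$$

**Lemma 1.** *Let $Q_0\subseteq\mathbf R^{L+1}_{++}$ be compact. There are $C,\rho_0>0$, depending only on $Q_0$, with the following property. For all $U\in\mathcal U$, $\rho\in(0,\rho_0]$ and $s\in(0,1]$, there is a Borel set $F\subseteq Q_0$ with $\lambda(Q_0\setminus F)\le C\rho/s$ such that each $z\in F$ has a slope $v\in s\mathbf Z^L$ satisfying*
$$|x-v|\le5s\qquad\forall x\in D_U(T(z,v;\rho,s)).$$

*Proof.* Write $\xi=\xi_U$ and $R=2(L+1)\rho$. For small $\rho_0$, all budgets used below lie in a fixed compact neighborhood of $Q_0$. On it demands are bounded by some $B$ independent of $U$.

Let $d\in\mathbf R^L$ be a signed coordinate vector, let $b\in s\mathbf Z$ with $|b|\le B+1$, and set $a=(d,b)$. If $d\cdot\xi(z)\le b$, then $d\cdot\xi(z+ta)\le b$ for all $t>0$. Otherwise (1) would give both $V(z+ta)\ge V(z)$ and $V(z)>V(z+ta)$.

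Call $z$ *exceptional* if $d\cdot\xi(z)>b\ge d\cdot\xi(z+Ra)$ for some such $a$. On each line parallel to $a$, this confines the line's parameter to an interval of length $R$. There are at most $C/s$ choices of $a$. By Fubini's Theorem, the exceptional points in the neighborhood have measure at most $C\rho/s$.

Suppose $z=(p,y)$ is not exceptional, and let $x=\xi(z)$. For each $d$, choose $b$ with $d\cdot x-s\le b<d\cdot x$. Then $d\cdot\xi(z+Ra)>b$, so $V(z+Ra)<V(z)$ by (1). Monotonicity in income and quasiconvexity now give
$$V(p+q,\ y+x\cdot q-Rs)<V(z)\qquad\text{whenever }\|q\|_1\le R.\tag{2}$$

Next let $z'=(p+q,y')$ satisfy
$$\|q\|_1\le R/2,\qquad 0\le y'-y-x\cdot q\le Rs,\tag{3}$$
and let $x'\in D_U(z')$. Two applications of (1) give
$$V\big(p+q+\tfrac R2d,\ y'+\tfrac R2d\cdot x'\big)\ge V(z')\ge V(z).$$
Comparison with (2) yields $y'+\frac R2d\cdot x'>y+x\cdot q+\frac R2d\cdot x-Rs$. Hence $d\cdot(x-x')<4s$ for every $d$, that is, $|x-x'|<4s$.

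Choose $v\in s\mathbf Z^L$ with $|v-x|\le s$. By the choice of $R$, every point of $T(z+(0,Rs/2),v;\rho,s)$ satisfies (3). So we may take $F$ to be the set of points of $Q_0$ of the form $z+(0,Rs/2)$ with $z$ not exceptional. $\square$

Let $Q_1$ be the closed $\alpha/2$-neighborhood of $Q$. From now on $B$ bounds all demands on $Q_1$. For $z\in Q$ and $0\le r\le\alpha/2$, define
$$\operatorname{osc}_{U,r}(z):=\sum_{l=1}^L\max\{x_l-x'_l:\ x,x'\in D_U(B_r(z))\}.$$

**Lemma 2.** *For every $U\in\mathcal U$, $\int_Q\operatorname{osc}_{U,r}\,d\lambda\le C\sqrt r$. In particular, $D_U$ is single-valued almost everywhere on $Q$, and $\{\xi_U:U\in\mathcal U\}$ is relatively compact in $L^1(Q)$.*

*Proof.* The integrand is bounded, so we may assume $r$ is small. For $\sqrt r\le s\le1$, apply Lemma 1 with $\rho=(1+L(B+5))r/s$. The resulting box contains $B_r(z)$, so
$$\lambda\{z\in Q:\operatorname{osc}_{U,r}(z)>10Ls\}\le Cr/s^2.$$
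Integrating over $s$ gives the bound, and letting $r\to0$ gives single-valuedness. The bound also puts each $\xi_U$ within $C\sqrt r$ in $L^1$ of a uniformly bounded step function on a fixed grid of mesh $r$. This gives compactness. $\square$

The next result measures how well rational demand can fit pure noise. It is the main technical step.

**Theorem 1.** *Let $z_1,\dots,z_n$ be iid on $Q$ with density at most $K$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the $z_t$. For $0\le r\le\alpha/2$,*
$$\mathbf E\sup\Big|\frac1n\sum_{t=1}^n\sigma_tx_t\Big|\le C\big(n^{-1/(L+2)}+\sqrt r\big),$$
*where the supremum is over all $U\in\mathcal U$ and all $x_t\in D_U(B_r(z_t))$.*

By Lemma 1, about $s^{-(L+2)}$ boxes describe demand to accuracy $s$ on most of $Q$. Demand can follow random signs only when there are about as many boxes as observations. The proof, in the appendix, covers the remaining budgets with smaller boxes, and uses coarse descriptions of demand to predict the slopes in finer ones.

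## 4 Random Refutability

We first bound the probability that data violating the theory pass the test.

**Theorem 2.** *There are $C,c>0$, depending only on $L,\alpha,\beta,K$, such that the following holds for all $m,n\ge1$ and $\varepsilon\ge0$. If $\mu$ is $K$-diffuse and*
$$\Delta(\mu)\ge C\big(n^{-1/(L+2)}+\sqrt\varepsilon\big),$$
*then $O_n$ is $\varepsilon$-rationalizable with probability at most $\exp(-cn\Delta(\mu)^2)$.*

The number of consumers drops out because averaging does not increase the ability of a class of functions to fit random signs. This principle is familiar in learning theory; see Bartlett and Mendelson (2002). The proof uses the symmetrization, contraction, and bounded differences inequalities; see Boucheron, Lugosi, and Massart (2013, Chapters 6 and 11).

*Proof.* The discrepancy $\Delta$ is bounded by a constant, so by enlarging $C$ we may assume $\varepsilon$ is small. Moving an observation by $\varepsilon$ moves each budget by at most $r$, where $r$ is a constant multiple of $\varepsilon$.

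For a concave economy, let $\ell_{\mathcal E}(o)=\|w-\frac1m\sum_i\xi_{U_i}(z_i)\|_1$. Write $z_{it}$ for the budget of consumer $i$ at $o_t$, and set
$$\Gamma:=\sup_{\mathcal E}\Big\{\int\ell_{\mathcal E}\,d\mu-\frac1n\sum_t\ell_{\mathcal E}(o_t)+\frac1{nm}\sum_{i,t}\operatorname{osc}_{U_i,r}(z_{it})\Big\}.$$
We take the supremum over economies of Afriat's piecewise linear utilities with at most $n$ pieces. This family is finite-dimensional, so $\Gamma$ is universally measurable.

If $O_n$ is $\varepsilon$-rationalizable, then one such economy satisfies
$$\ell_{\mathcal E}(o_t)\le L\varepsilon+\frac1m\sum_i\operatorname{osc}_{U_i,r}(z_{it})\qquad\forall t.$$
In that case $\Delta\le L\varepsilon+\Gamma$.

Let $\eta$ be the bound in Theorem 1. Apply symmetrization, and then contraction for each good $l$ with the 1-Lipschitz maps $x\mapsto|w_{tl}-x|$. This gives
$$\mathbf E\sup_{\mathcal E}\Big\{\int\ell_{\mathcal E}\,d\mu-\frac1n\sum_t\ell_{\mathcal E}(o_t)\Big\}\le2\sum_l\frac1m\sum_i\mathbf E\sup_U\frac1n\sum_t\sigma_t\,\xi_{U,l}(z_{it})\le2L\eta.$$

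For the oscillation term, fix $i$, $U$ and $l$. Choose $x_t\in D_U(B_r(z_{it}))$ to maximize $\sigma_tx_{tl}$. The mean of $\sigma_tx_{tl}$ over the sign is half the range of $x_l$ on that set. Theorem 1 therefore gives
$$\mathbf E\sup_U\frac1n\sum_t\operatorname{osc}_{U,r}(z_{it})\le2L\eta.$$
Thus $\mathbf E\Gamma\le4L\eta$.

Take the constant in the theorem large enough that $\Delta\ge2(L\varepsilon+4L\eta)$. Then $\varepsilon$-rationalizability implies $\Gamma\ge\mathbf E\Gamma+\Delta/2$. Changing one observation changes $\Gamma$ by at most $C/n$. By the bounded differences inequality, this event has probability at most $\exp(-cn\Delta^2)$. $\square$

**Remark:** Let $\Delta_n$ be the discrepancy of the empirical distribution. The proof with $r=0$ gives $\Delta\le\Delta_n+\Gamma$. Evaluating at a nearly optimal economy for $\mu$ gives $\mathbf E(\Delta_n-\Delta)^+\le C/\sqrt n$. So for $K$-diffuse $\mu$, $\mathbf E|\Delta_n-\Delta|\le Cn^{-1/(L+2)}$ for every $m$.

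We turn to the converse. Call a utility function *smooth* if on $\mathbf R^{L+1}_{++}$ it is $C^2$, its gradient is strictly positive, its Hessian is negative definite on the orthogonal complement of the gradient, and its upper contour sets are closed in $\mathbf R^{L+1}$. Its demand is then $C^1$ and strictly positive. Its expenditure function $e(p,u)$ is $C^2$, with $\partial_ue>0$ and $D^2_pe$ negative definite. Cobb–Douglas utilities are smooth.

**Theorem 3.** *Fix a finite set of smooth utility functions, and let each consumer in $\mathcal E_0$ have one of them. There are $m_0$, depending only on $L$, and $c,\varepsilon_0,n_0>0$, depending only on this set and on $L,\alpha,\beta,K$, such that the following hold.*

*(i) Let $m\ge m_0$ and $n\ge n_0$. Suppose that under $\mu$, prices have density at most $K$, and given prices, incomes are independent with densities at most $K$. If $|Z_{\mathcal E_0}|\le cn^{-1/(L+2)}$ almost surely, then $O_n$ is rationalizable with probability at least $1-1/n$.*

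*(ii) Let $m\ge L$ and $\varepsilon\le\varepsilon_0$. Every finite subset of $X$ on which $|Z_{\mathcal E_0}|\le c\sqrt\varepsilon$ is $\varepsilon$-rationalizable.*

The proof is in the appendix. Together the two theorems identify the size of the largest departure that can escape the test.

**Corollary 1.** *Let $\Delta^*(n,\varepsilon,m)$ be the supremum of $\Delta(\mu)$ over $K$-diffuse distributions for which $O_n$ is $\varepsilon$-rationalizable with probability at least $1/2$. If $K\ge K_0$, $m\ge m_0$, $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, then*
$$c\big(n^{-1/(L+2)}+\sqrt\varepsilon\big)\le\Delta^*(n,\varepsilon,m)\le C\big(n^{-1/(L+2)}+\sqrt\varepsilon\big).$$

*Proof.* The upper bound follows from Theorem 2, with $C$ enlarged so that $\exp(-cC^2)<1/2$. For the lower bound, take $m_0\ge\max\{2,L\}$. Apply Theorem 3 to $\mu_\delta$ from Example 2, with $\delta=c\max\{n^{-1/(L+2)},\sqrt\varepsilon\}$. $\square$

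**Remark:** The lower bound applies to every test that accepts all $\varepsilon$-rationalizable samples. We do not claim it for tests that sometimes reject such samples. For $m<m_0$, including Example 1, Theorem 2 holds but its exponent may not be the best one.

## 5 Applications

The first application shows that random samples eventually test everything that the theory implies.

**Theorem 4.** *For $K$-diffuse $\mu$, the following are equivalent.*

*(i) $\Delta(\mu)=0$.*

*(ii) For every $n$, $O_n$ is rationalizable with probability one.*

*(iii) For some economy $\mathcal E$, the set $M_{\mathcal E}$ contains a set of $\mu$-probability one.*

The economy in (iii) need not have continuous utilities. In contrast, Chiappori, Ekeland, Kubler, and Polemarchakis (2004) derive their restrictions by writing aggregate demand as a sum of differentiable demands that satisfy the Slutsky conditions. One might suspect that irregular preferences could evade these conditions. The next result shows that they cannot.

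**Theorem 5.** *Let $\mu$ be $K$-diffuse. Suppose $(p,y_1,\dots,y_m)$ has a positive density on an open box $\Omega$, and that $w=W(p,y_1,\dots,y_m)$ there for a Lipschitz function $W$. If $\Delta(\mu)=0$, then*
$$W=\frac1m\sum_ix_i(p,y_i)\quad\text{on }\Omega$$
*for locally Lipschitz functions $x_i$. Moreover, the Slutsky matrix $D_px_i+(\partial_yx_i)x_i^{\top}$ is symmetric and negative semidefinite wherever $x_i$ is differentiable.*

Both proofs are in the appendix. If $W$ has no such decomposition, then $\Delta(\mu)>0$, however small $\Omega$ is. By Theorem 2, for small enough $\varepsilon>0$ the probability of passing the test then falls exponentially in $n$.

The last application concerns equilibria that are never observed. An equilibrium is *regular* if the price derivative of excess demand is nonsingular there.

**Theorem 6.** *Let $\mathcal E_0$ have smooth utilities. Let $(p_t,\omega_t)$, $t\ge1$, be any sequence in $M_{\mathcal E_0}$ whose endowments are dense in an open set $G$ of positive endowment profiles. Suppose that at some positive profile $\omega^*$, $\mathcal E_0$ has $k$ regular equilibria whose allocations lie in $G$. Then there are $n$ and $\varepsilon>0$ such that every concave economy with equilibria within $\varepsilon$ of each of the first $n$ terms has at least $k$ equilibrium prices at $\omega^*$.*

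The density condition holds almost surely for iid endowments whose support contains $G$. No condition is placed on the selection of $p_t$. Recording errors of size $\varepsilon/2$ are covered by considering $\varepsilon/2$-rationalizations of the recorded data.

*Proof.* Constants here may depend on $\mathcal E_0$ and $\omega^*$. Let $W(p,y)$ be per capita demand in $\mathcal E_0$, where $y=(y_1,\dots,y_m)$. Let $(p^*,y^*)$ be the prices and incomes at one of the $k$ equilibria.

For $(p,y)$ in a compact neighborhood $\Omega$ of $(p^*,y^*)$, the profile of demands lies in $G$. Viewed as an endowment, this profile is Pareto optimal, so by smoothness $p$ is its only equilibrium price. The equilibrium correspondence is upper hemicontinuous. Hence observed prices and incomes come arbitrarily close to $(p,y)$.

Given a small $h>0$, choose $n$ so that the first $n$ observations come within $h$ of every point of $\Omega$. Let $\mathcal E$ be a concave economy with equilibria within $\varepsilon=h$ of these observations. Then every $(p,y)\in\Omega$ is within $Ch$ of some $(p',y')$ at which $\mathcal E$ has demands $x_i'$ with average within $Ch$ of $W(p,y)$.

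Now let $x_i$ be any demands of $\mathcal E$ at a point $(p,y)$ near $(p^*,y^*)$, and let $d$ be a signed coordinate vector. Apply the previous paragraph at prices $p+\sqrt h\,d$ and incomes $y_i+\sqrt h\,d\cdot x_i+C'h$. For a large enough constant $C'$, the resulting point satisfies
$$0\le y_i'-y_i-x_i\cdot(p'-p)\le Ch\qquad\forall i.$$
By (1), $x_i'\cdot(p'-p)\le y_i'-y_i$. Hence $(x_i'-x_i)\cdot(p'-p)\le Ch$.

Average over $i$, using $p'-p=\sqrt h\,d+O(h)$ and the Lipschitz continuity of $W$. This gives $d\cdot(W(p,y)-\frac1m\sum_ix_i)\le C\sqrt h$ for every $d$. So for $p$ near $p^*$, every element of $Z_{\mathcal E}(p,\omega^*)$ is within $C\sqrt h$ of $Z_{\mathcal E_0}(p,\omega^*)$.

Let $A=D_pZ_{\mathcal E_0}(p^*,\omega^*)$. The map $p\mapsto p-A^{-1}Z_{\mathcal E_0}(p,\omega^*)$ sends each small ball about $p^*$ into the concentric ball of half the radius. Fix such a ball. For small $h$, the correspondence $p\mapsto p-A^{-1}Z_{\mathcal E}(p,\omega^*)$ maps it into itself, and Kakutani's Theorem gives an equilibrium there. Choosing disjoint balls for the $k$ equilibria completes the proof. $\square$

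## 6 Appendix

### 6.1 Proof of Theorem 1

Throughout, $s\le s_0$ and $\tau\le1$ are integer powers of two, and $s_0$ is a small constant power of two. Set
$$\rho=\tau s,\qquad H(s,\tau)=\tau^{-L}s^{-(L+2)},\qquad \tau_k=2^{-\lceil k(L+2)/(L+1)\rceil}\quad(k\ge0).$$

A *tile of type $(s,\tau)$* is a box $T(z_0,v;\rho,s)$ that meets $Q$, with $z_0\in\rho\mathbf Z^L\times\rho s\mathbf Z$, $v\in s\mathbf Z^L$ and $|v|\le B+5$. Its volume is $2^{L+1}\tau/H(s,\tau)$. The tiles of a given type and slope cover $Q$, and no point lies in more than $3^{L+1}$ of them. The *double* of the tile is $T(z_0,v;2\rho,s)$. For small $s_0$, all doubles lie in $Q_1$.

Fix $U\in\mathcal U$ and write $\xi=\xi_U$. A tile is *good* if all demands on its double are within $5s$ of its slope. Good tiles of a given type have bounded overlap, since only boundedly many slopes are possible at each point.

Let $A(s,\tau)$ be the set of points of $Q$ covered by good tiles of types $(s,\tau')$ with $\tau'\ge\tau$, and let $A(s,2)=\emptyset$. Let $\mathcal T(s,\tau)$ be the family of good tiles of type $(s,\tau)$ that contain a point of $Q\setminus A(s,2\tau)$.

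**Lemma 3.** *$\lambda(Q\setminus A(s,\tau))\le C\tau$, and $\mathcal T(s,\tau)$ has at most $CH(s,\tau)$ members.*

*Proof.* Apply Lemma 1 on $Q_1$ with $(20L+8)\rho$ in place of $\rho$. This gives a set $F$ with $\lambda(Q_1\setminus F)\le C\tau$. Let $z\in F$ have slope $v$. If $z\in Q$, a tile of type $(s,\tau)$ and slope $v$ containing $z$ is good. This proves the first claim.

Now let $\tau<1$, and suppose a good tile $T$ of type $(s,\tau)$ contains $z\in F$. Its slope is within $10s$ of $v$, so $T\subseteq T(z,v;(20L+2)\rho,s)$. Any tile of type $(s,2\tau)$ and slope $v$ that meets $T$ has its double inside $T(z,v;(20L+8)\rho,s)$, and is therefore good. Hence $T\notin\mathcal T(s,\tau)$.

So for $\tau<1$ the members of $\mathcal T(s,\tau)$ lie in a set of measure at most $C\tau$. For $\tau=1$ this is trivial. Bounded overlap and the volume formula give the second claim. $\square$

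List the tiles of $\mathcal T(s,1),\mathcal T(s,1/2),\dots$ in that order, using an order fixed in advance within each type. Let $f_s(z)$ be the slope of the first tile containing $z$. Then
$$|\xi-f_s|\le5s\quad\text{on }A(s,\tau).$$
The *record* $\mathcal R(s,\tau)=(\mathcal T(s,\tau'))_{\tau'\ge\tau}$ determines $A(s,\tau)$ and the restriction of $f_s$ to it.

**Lemma 4.** *As $U$ ranges over $\mathcal U$, the record $\mathcal R(s,\tau)$ takes at most $\exp(CH(s,\tau)\log(2/\tau))$ values.*

*Proof.* Write $H=H(s,\tau)$. Fix a measurable $g:Q\to\mathbf R^L$ and a constant $C_0$. We first show:

$(*)$ Among all $U$ with $\int_Q|\xi-g|\le C_0s$, the family $\mathcal T(s,\tau)$ takes at most $\exp(CH\log(2/\tau))$ values, where $C$ may depend on $C_0$.

Extend $g$ by zero. Tiles lie within distance $Cs$ of the box $Q$, so the integral of $|\xi-g|$ over their union is at most $Cs$. Give a tile $T$ of type $(s,\tau)$ and slope $v$ the cost
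$$\gamma(T)=\frac1{s\lambda(T)}\int_T|v-g|.$$
Bounded overlap and Lemma 3 give $\sum_{T\in\mathcal T(s,\tau)}\gamma(T)\le CH/\tau$. On the other hand, summing over all tiles of this type and using Jensen's inequality,
$$\sum_Te^{-\tau\gamma(T)}\le\frac{CH}{\tau}\int_{Q_1}\sum_{v\in s\mathbf Z^L}e^{-\tau|v-g(z)|/s}\,dz\le CH\tau^{-(L+1)}.$$

Give $T$ the weight $a(T)=\tau^{L+1}e^{-\tau\gamma(T)}$, and give a family of tiles the product of its members' weights. The total weight of all families is $\prod_T(1+a(T))\le e^{CH}$. Each possible value of $\mathcal T(s,\tau)$ has weight at least $\tau^{CH}e^{-CH}$. This proves $(*)$.

Next we construct suitable functions $g$. Let $\mathcal S(s)$ be the list of records $\mathcal R(2^ks,\tau_k)$ for $k\ge0$ with $2^ks\le s_0$. Define $g(z)=f_{2^ks}(z)$ for the smallest $k$ with $z\in A(2^ks,\tau_k)$, and $g(z)=0$ if there is none. Then
$$|\xi-g|\le5s+C\sum_k2^ks\,\mathbf 1_{Q\setminus A(2^ks,\tau_k)}.$$
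Since $\sum_k2^k\tau_k<\infty$, Lemma 3 gives $\int_Q|\xi-g|\le Cs$. Thus $\mathcal S(s)$ determines $\xi$ to within $Cs$ in $L^1$.

Given $\mathcal S(2s)$, we can therefore apply $(*)$ to every family appearing in $\mathcal S(s)$, with one fixed $C_0$. For $s=s_0$ we use $g=0$. The logarithm of the number of possible values of $\mathcal S(s)$, given $\mathcal S(2s)$, is at most
$$C\sum_k(k+1)H(2^ks,\tau_k)\le Cs^{-(L+2)}\sum_k(k+1)2^{-k}\le Cs^{-(L+2)}.$$
Summing over $s,2s,\dots,s_0$ shows that $\mathcal S(s)$ takes at most $\exp(Cs^{-(L+2)})$ values. Finally, given $\mathcal S(s)$, apply $(*)$ to $\mathcal T(s,\tau')$ for each $\tau'\ge\tau$ and sum the exponents. $\square$

We use the following form of Bernstein's inequality (van der Vaart, 1998, Lemma 19.33). Consider at most $e^J$ functions, where $J\ge1$, each bounded by $b$ and with second moment at most $\nu^2$. The expected largest deviation of a sample mean from its expectation is then at most
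$$C\big(\nu\sqrt{J/n}+bJ/n\big).\tag{4}$$

*Proof of Theorem 1:* Let $\delta$ be the smallest power of two that is at least $\max\{n^{-1/(L+2)},C_1\sqrt r\}$, where $C_1$ is a large constant. We must bound the expectation by $C\delta$, so we may assume $\delta\le s_0$.

Consider the scales $s=2^k\delta\le s_0$. For $\tau\ge\tau_k$ we have $\rho s=\tau s^2\ge\delta^2/2$. So for large $C_1$, the double of each tile of type $(s,\tau)$ contains the $r$-neighborhood of the tile.

Fix $U$ and $x_t\in D_U(B_r(z_t))$. Set $x_t^k=f_s(z_t)$ if $z_t\in A(s,\tau_k)$, and $x_t^k=x_t$ otherwise. Then $|x_t^k-x_t|\le5s$. Add a final scale $2s_0$, with $f_{2s_0}=0$ and $A(2s_0,\tau)=Q$. This gives
$$x_t=(x_t-x_t^0)+\sum_k(x_t^k-x_t^{k+1}),$$
where $|x_t-x_t^0|\le5\delta$ and $|x_t^k-x_t^{k+1}|\le C2^k\delta$.

Fix $k$, let $s=2^k\delta$, and put $A_\tau=A(s,\tau)\cap A(2s,\tau)$, with $A_2=\emptyset$. For $\tau_k\le\tau\le1$, let
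$$\phi_\tau=(f_s-f_{2s})\mathbf 1_{A_\tau\setminus A_{2\tau}}.$$
Since $\tau_{k+1}\le\tau_k$,
$$\Big|x_t^k-x_t^{k+1}-\sum_{\tau\ge\tau_k}\phi_\tau(z_t)\Big|\le Cs\,\mathbf 1_{Q\setminus A_{\tau_k}}(z_t).\tag{5}$$

Each $\phi_\tau$ is bounded by $Cs$. By Lemma 3, it vanishes outside a set of probability at most $C\tau$. By Lemma 4, the pair $(\phi_\tau,A_\tau)$ takes at most $e^J$ values as $U$ varies, where $J=C(k+1)H(s,\tau)$. Because $n\delta^{L+2}\ge1$,
$$J/n\le C(k+1)\tau^{-L}2^{-k(L+2)}\le C(k+1)\tau^{-L}\tau_k^{L+1}.$$
For $\tau\ge\tau_k$, both $J/n$ and $\sqrt{\tau J/n}$ are therefore at most $C(k+1)\tau_k$.

By (4),
$$\mathbf E\sup_U\Big|\frac1n\sum_t\sigma_t\phi_\tau(z_t)\Big|\le C(k+1)s\tau_k.$$
By (4) and Lemma 3, the same bound holds for the expected supremum of the sample mean of the right side of (5). There are at most $2k+1$ values of $\tau$, so scale $k$ contributes at most
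$$C(k+1)^2\,2^k\delta\,\tau_k\le C(k+1)^2\,2^{-k/(L+1)}\,\delta.$$
The sum over $k$ is at most $C\delta$. $\square$

### 6.2 Proof of Theorem 3

In this subsection constants may also depend on the fixed set of utilities. Let $e_i$ be the expenditure function of consumer $i$ in $\mathcal E_0$. Define $u_{it}$ by $e_i(p_t,u_{it})=y_{it}$.

Both parts use the following observation. Suppose $\tilde e(p,u)$ is concave and differentiable in $p$, and strictly increasing in $u$. Assign the demand $x=\nabla_p\tilde e(p,u)$ to the budget $(p,\tilde e(p,u))$. By concavity, this bundle costs at least $\tilde e(p',u)$ at $p'$. So if it is affordable at $(p',\tilde e(p',u'))$, then $u\le u'$, with strict inequality if it is strictly affordable. Such choices satisfy GARP.

In the constructions below the bundles are close to those of $\mathcal E_0$, and hence positive. So Afriat's Theorem applies.

*Proof of (ii):* Let $r=c_2\sqrt\varepsilon$, where $c_2$ is a small constant; the case $\varepsilon=0$ is trivial. Divide the consumers into $L$ groups, of sizes $m_l\ge m/(2L)$. For $i$ in group $l$, set
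$$\tilde e_i(p,u)=e_i(p,u)+ar^2\sin(p_l/r+u/r^2).$$
For a small constant $a$, this function is concave in $p$ and strictly increasing in $u$ on a compact box containing all relevant prices and utility levels.

Consider an observation $o_t$ with $|Z_{\mathcal E_0}(o_t)|\le ar/(2L)$. For $i$ in group $l$, choose $u_i'$ within $2\pi r^2$ of $u_{it}$ such that
$$ar\cos(p_{tl}/r+u_i'/r^2)=-(m/m_l)\,Z_{\mathcal E_0,l}(o_t).$$
The incomes $y_i'=\tilde e_i(p_t,u_i')$ differ from the recorded ones by $O(r^2)$. The average of the demands $\nabla_p\tilde e_i(p_t,u_i')$ differs from $w_t$ by $O(r^2)$.

Add this last difference to each consumer's endowment of the first $L$ goods. Then adjust her endowment of the last good so that her income is $y_i'$. All markets now clear. Endowments have moved by $O(r^2)$, which is at most $\varepsilon$ for small $c_2$. $\square$

For (i), fix a smooth function $\psi$ with compact support in $(-1,1)^{L+1}$ and $\psi(0)=1$. Choose $b\ge1$, depending only on $L$, such that $|\nabla_q((\eta\cdot q)\psi(q,u))|\le b|\eta|$ for all $\eta,q,u$. Set
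$$\theta=\frac1{8b},\qquad m_0=\frac{16(L+2)}{\theta},\qquad r=c_1n^{-1/(L+2)}.$$
Say that distinct observations $t,t'$ *conflict for $i$* if $|p_t-p_{t'}|\le2r$ and $|u_{it}-u_{it'}|\le2r^2$. The next lemma is a peeling argument of the kind used in hashing; see Majewski, Wormald, Havas, and Czech (1996).

**Lemma 5.** *Under the hypotheses of (i), if $c_1$ is small and $n$ is large, the following holds with probability at least $1-1/n$. The observations can be ordered so that each one conflicts with earlier ones for at most $\theta m$ consumers.*

*Proof.* Call two observations *neighbors* if their prices are within $2r$. Let $D=2K(4r)^Ln$. By the Chernoff bound, each observation has at most $D$ neighbors, except with probability $ne^{-D/6}$. Condition on prices with this property.

The $u_{it}$ are now independent with bounded densities. Take a forest on the observations for each consumer. The probability that every edge is a conflict for its consumer is at most $\kappa$ raised to the total number of edges, where $\kappa=Cr^2$. Choose $c_1$ so that $\gamma:=D\kappa$ satisfies $\gamma\le1/2$ and $8\gamma^{\theta/8}\le1$.

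Remove observations one at a time, always choosing one that conflicts with the remaining ones for at most $\theta m$ consumers. If this succeeds, the reverse order has the required property. If it fails, there is a set $S$ in which each member has conflicts within $S$ for more than $\theta m$ consumers. Passing to a component, assume $S$ is connected by conflicts. Let $k\ge2$ be its size.

Choose a spanning tree of $S$, and label each edge with a consumer for whom it is a conflict. For each $i$, extend the edges labeled $i$ to a spanning forest of that consumer's conflict graph on $S$. These forests have more than $\theta mk/2$ edges in total. So at least $j=\lceil\theta mk/4\rceil$ labeled edges were added. Keep $j$ of them.

There are at most $n(4mD)^{k-1}$ labeled trees of size $k$ in the neighbor graph. Orient each forest toward its roots. Each added edge is then specified by a distinct pair consisting of a vertex and a consumer, together with a neighbor of that vertex in $S$. So the added edges can be chosen in at most $2^{mk}\min\{k,D\}^j$ ways.

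The probability that such a set $S$ of size $k$ exists is therefore at most
$$n(4m\gamma)^{k-1}2^{mk}\min\{k\kappa,\gamma\}^j\le n\,8^{mk}\min\{k\kappa,\gamma\}^{\theta mk/4}\le n\min\{k\kappa,\gamma\}^{2(L+2)k}.$$
For $2\le k\le1/r$ we have $k\kappa\le Cr$, and these terms sum to $O(n^{-3})$. The remaining terms sum to at most $2n2^{-1/r}$. For large $n$, the total failure probability is below $1/n$, uniformly in $m$. $\square$

*Proof of (i):* Order the observations as in Lemma 5. Call $i$ *free at $t$* if $t$ has no conflict for $i$ with an earlier observation. For each $t$, and each $i$ free at $t$, add to $e_i$ the function
$$\varphi_{it}(p,u)=\eta_t\cdot(p-p_t)\ \psi\Big(\frac{p-p_t}{r},\frac{u-u_{it}}{r^2}\Big),$$
where $|\eta_t|\le ar$ is chosen below.

For each $i$, these functions are supported in disjoint boxes. Their derivatives $\partial_u$ and $D^2_p$ are bounded by $Ca$. So for a small constant $a$, the perturbed function $\tilde e_i$ is concave in $p$ and strictly increasing in $u$.

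Consider the demand that $\tilde e_i$ assigns to $z_{it}$. If $i$ is free at $t$, it is the original demand plus $\eta_t$. Otherwise it is unchanged, unless $(p_t,u_{it})$ lies in the box of some $\varphi_{it'}$. In that case $t'$ precedes $t$, because $i$ is free at $t'$. The new utility level stays in this box, since $\tilde e_i=e_i$ on its boundary. The change in demand thus depends only on $\eta_{t'}$, and is at most $bar+Car^2\le2bar$ for large $n$.

Now choose the $\eta_t$ in order. At step $t$, the consumers who are not free shift per capita demand by an amount already determined, of size at most $2\theta bar=ar/4$. At least half of the consumers are free. So if $|Z_{\mathcal E_0}(o_t)|\le ar/4$, some $\eta_t$ with $|\eta_t|\le ar$ clears the first $L$ markets exactly. The last market clears by Walras' Law. This proves (i) with $c=ac_1/4$. $\square$

### 6.3 Proofs of Theorems 4 and 5

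A *strict cycle* is a cyclic list of choices in which each bundle is strictly affordable at the budget of the preceding one. We use the theorem of Reny (2015): any set of price and bundle pairs satisfying GARP, finite or infinite, is rationalized by a utility function that strictly increases when all quantities strictly increase.

*Proof of Theorem 4:* Clearly (iii) implies (ii), and Theorem 2 shows that (ii) implies (i).

Assume (i), and take a minimizing sequence of concave economies. By Lemma 2, along a subsequence the demand of each consumer $i$ converges to a Borel function $\xi_i$ on a set $G_i$ of full measure in $Q$. Since $\mu$ is diffuse, $w=\frac1m\sum_i\xi_i(z_i)$ almost surely. A strict cycle would survive a small change in the bundles, so $\xi_i$ has none on $G_i$.

Let $G_i'$ be the set of points of $G_i$, interior to $Q$, at which $\xi_i$ is approximately continuous. It also has full measure. Suppose GARP fails on $G_i'$. Then there are $z^1,\dots,z^k\in G_i'$ such that, cyclically, the bundle at $z^{j+1}$ is affordable at $z^j$, strictly for $j=1$.

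The budgets at which the bundle at $z^3$ is strictly affordable form an open half-space whose closure contains $z^2$. By approximate continuity, we can replace $z^2$ with a point of $G_i$ in this half-space whose bundle is still strictly affordable at $z^1$. Repeating this for $z^3,\dots,z^k$ produces a strict cycle, a contradiction.

Reny's theorem now gives a locally nonsatiated $U_i$ that rationalizes $\xi_i$ on $G_i'$. This proves (iii). $\square$

*Proof of Theorem 5:* Constants here may depend on $m$ and $W$. With $\xi_i$ as above, $W=\frac1m\sum_i\xi_i$ almost everywhere on $\Omega$. Let $a_i(p,y_i)$ be $m$ times the Lebesgue average of $W$ over the other incomes. This function is Lipschitz.

By Fubini's Theorem, there is a set $\Pi$ of prices of full measure such that, for $p\in\Pi$ and almost every $y_i$,
$$(p,y_i)\in G_i\qquad\text{and}\qquad\xi_i(p,y_i)=x_i(p,y_i):=a_i(p,y_i)+b_i(p).$$
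Here each $b_i$ is bounded, and $\sum_ib_i=mW-\sum_ia_i$ is Lipschitz on $\Pi$. By continuity in income, $x_i$ has no strict cycle with prices in $\Pi$.

Take prices $p^0,\dots,p^k=p^0$ in $\Pi$, all within a small distance $h$ of each other. Starting from an interior income $y^0$, set
$$y^{j+1}=y^j+x_i(p^j,y^j)\cdot(p^{j+1}-p^j).$$
Then
$$y^k\ge y^0,\tag{6}$$
since otherwise adding a little income at each step would produce a strict cycle.

For $k\le3$, (6) gives $\sum_jb_i(p^j)\cdot(p^{j+1}-p^j)\ge-Ch^2$. The sum of these expressions over $i$ is $O(h^2)$, because $\sum_ib_i$ is Lipschitz. So each expression is $O(h^2)$. Subtract the expression for the cycle $(p^0,p^2)$ from that for $(p^0,p^1,p^2)$ to obtain
$$\big(b_i(p^1)-b_i(p^0)\big)\cdot(p^2-p^1)=O(h^2).$$
Since $\Pi$ is dense, we can let $p^2-p^1$ approach any vector of length $|p^1-p^0|$. Hence $b_i$ is locally Lipschitz on $\Pi$, and it extends by continuity. The decomposition of $W$ and inequality (6) then hold at all prices.

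Finally, let $x_i$ be differentiable at $(p^0,y^0)$, with Slutsky matrix $S$. Take $p^j=p^0+hq^j$, where $q^0=q^k=0$. Then
$$y^k-y^0=h^2\sum_j(Sq^j)\cdot(q^{j+1}-q^j)+o(h^2).$$
The sum is unchanged by translating the cycle, so (6) shows that $-S$ is cyclically monotone. A linear map is cyclically monotone if and only if it is symmetric and positive semidefinite (Rockafellar, 1970, Section 24). $\square$
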